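# Nonparametric inference for Lévy-driven Ornstein–Uhlenbeck volatility from prices

Claude

*Autonomous unpublished manuscript*

We study the estimation of the Lévy measure that drives the volatility in the Barndorff-Nielsen–Shephard model, when only $n$ returns at a fixed sampling interval are observed. The measure is described by its canonical function $k$. We determine the minimax rate for $k$ in $L^1$ on a compact interval. We assume a power bound on $k$, an exponential moment and a lower bound on the mean volatility, but no smoothness. If the model has leverage and $k(0+)\le\alpha$, the rate is $n^{-1/(2\alpha+5)}$, although every return contains Gaussian noise. It is attained by an explicit estimator, which requires only an upper bound for $\alpha$ and a compact set that contains the four Euclidean parameters and excludes zero leverage. Without leverage the rate is $1/\log n$. With leverage and $k(x)\le\alpha x^{-\kappa}$, $0<\kappa<1$, it is $(\log n)^{-\max(1,1/(2\kappa))}$. The logarithmic rates are proved for known Euclidean parameters and intervals that exclude the origin.

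*Keywords:* canonical function; deconvolution; leverage; Lévy process; minimax rate; stochastic volatility

## 1. Introduction

Let $Z$ be a subordinator with Lévy measure $\rho$ and no drift, and let $B$ be an independent Brownian motion. Barndorff-Nielsen and Shephard (2001) describe a log-price $Y$ by the equations

$$
\begin{aligned}
dY_t&=(\mu+\beta X_t)\,dt+\sqrt{X_t}\,dB_t+\gamma\,dZ(\lambda t),\\
dX_t&=-\lambda X_t\,dt+dZ(\lambda t).
\end{aligned}\tag{1.1}
$$

Here $\lambda>0$ and $\mu,\beta,\gamma\in\mathbb R$. The *volatility* $X$ is a stationary Ornstein–Uhlenbeck (OU) process. Its marginal law is self-decomposable, with *canonical function* $k(x)=\rho(x,\infty)$. If $\gamma\ne0$, price and volatility jump together, and the model is said to have *leverage*.

Suppose that we observe only the returns $R_j=Y_j-Y_{j-1}$, $1\le j\le n$, and wish to estimate $k$. Any other fixed sampling interval amounts to a change of units. Jongbloed, van der Meulen and van der Vaart (2005) constructed a consistent nonparametric estimator of $k$ from observations of $X$ itself. They gave estimation from prices as a motivation, noted that it is harder, and suggested adding a deconvolution step. We find the minimax rates for this harder problem. For the classes of Section 2.1, on which $k(x)\le\alpha x^{-\kappa}$, they are as follows.

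| | $\kappa=0$ | $0<\kappa<1/2$ | $1/2\le\kappa<1$ |
|---|---|---|---|
| $\gamma\neq0$ | $n^{-1/(2\alpha+5)}$ | $(\log n)^{-1/(2\kappa)}$ | $(\log n)^{-1}$ |
| $\gamma=0$ | $(\log n)^{-1}$ | $(\log n)^{-1}$ | $(\log n)^{-1}$ |

The loss is the $L^1$-distance on a compact interval. The polynomial rate is attained with $\mu,\beta,\gamma,\lambda$ and $\alpha$ unknown within given bounds. For the other entries we take these quantities as known, and the interval must exclude zero.

Gaussian noise usually forces logarithmic rates, so the first entry needs an explanation. A jump of size $x$ that occurs a time $t$ before the end of a period moves the return by $\gamma x$, but adds only about $xt$ to its variance. It is therefore seen with precision $1/U$ if both $t$ and the preceding volatility are of order $U^{-2}$. The volatility is that small in about $nU^{-2\alpha}$ periods, and these can be recognized from earlier returns. Small values of $t$ cannot be recognized, which damps the signal by $U^{-2}$. A perturbation of the Lévy density with height 1 and width $1/U$ thus carries information of order $nU^{-2\alpha}U^{-4}U^{-1}$.

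Ilhe *et al.* (2015) and Kurisu (2019) obtained rates for directly observed OU processes with finite activity. Roberts *et al.* (2004) treated parametric inference from prices. Logarithmic rates appear in van Es *et al.* (2003) for the volatility density and in Belomestny and Schoenmakers (2014) for normal mixtures. They also appear in Neumann and Reiß (2009) for Lévy processes with a Brownian part. The closest setting is that of Belomestny (2011a), who obtained logarithmic low-frequency rates in partially observed affine models. He assumes that the hidden coordinates do not jump, which excludes (1.1). We know of no earlier nonparametric minimax rate for $\rho$ in (1.1) based on returns.

Several ingredients have precedents. The transform formula for (1.1) is standard; see Nicolato and Venardos (2003). Belomestny and Panov (2017) used exponentially tilted odd functions to annihilate normal variance–mean mixtures, and we borrow this device. Delaigle and Meister (2008) favour the less noisy observations in deconvolution with known error laws. Rates governed by $k(0+)$, or by the Laplace transform of a time change, occur in other models in Trabs (2014) and Belomestny (2011b).

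Section 2 introduces the parameter sets and derives identities for the returns. Section 3 defines the estimator, and Section 4 proves its polynomial rate (Theorem 4.1). Section 5 gives the matching lower bound (Theorem 5.1). To handle the dependence in the data, we divide the Gaussian noise among the hidden jumps, which produces a more informative experiment with conditionally independent observations. Section 6 treats the logarithmic cases (Theorem 6.1), and Section 7 contains examples. Three technical lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Parameter sets and rates

Fix $A>1$. For $\alpha>0$ and $0\le\kappa<1$, let $K(\alpha,\kappa)$ be the set of decreasing, right-continuous $k\ge0$ on $(0,\infty)$ such that

$$
k(x)\le\alpha x^{-\kappa},\qquad \int_0^\infty k(x)\,dx\ge\frac1A,\qquad \int_0^\infty e^{x/A}k(x)\,dx\le A .
$$

On this set each moment $m_r=\int x^r\rho(dx)$, $r\ge1$, is bounded, and $m_1$ and $m_2$ are bounded away from zero. We have $EX_0=m_1$ and $\operatorname{var}X_0=m_2/2$.

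Write $\xi=(\mu,\beta,\gamma,\lambda)$. Let $I\subset[0,\infty)$ be a non-degenerate compact interval and $\|f\|_I=\int_I|f|$. A sequence $r_n$ is *attainable* if some estimator satisfies $\|\hat k_n-k\|_I=O_P(r_n)$. Here and below, $O_P$ is uniform over the parameter set. The sequence is a *lower bound* if, for some $c>0$,

$$
\liminf_{n\to\infty}\ \inf_{\hat k_n}\ \sup_k\ P\big(\|\hat k_n-k\|_I>cr_n\big)>0 .
$$

A sequence with both properties is the *minimax rate*.

The letters $c,C$ denote positive constants. They may depend on the parameter set and on fixed quantities in our constructions, but not on $k$, $n$ or the cut-off $U$. We put $\langle u\rangle=1+|u|$ and $D^\vee(y)=(2\pi)^{-1}\int e^{-\mathrm iuy}D(u)\,du$. Finally, $\chi$ is a smooth even function, supported in $[-1,1]$ and equal to 1 near zero, and $\chi_U=\chi(\cdot/U)$.

### 2.2. The returns

Put

$$
\theta=e^{-\lambda},\qquad a(t)=\frac{1-e^{-\lambda t}}{\lambda},\qquad b=a(1),\qquad q(u)=\frac{u^2}2-\mathrm i\beta u .
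$$

The jumps of $X$ form a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\lambda\,ds\,\rho(dx)$. A jump of size $x$ at time $j-t$, $0\le t<1$, is said to lie in *period* $j$ and to have *mark* $(t,x)$. With sums over the jumps in period $j$,

$$
X_j=\theta X_{j-1}+\sum xe^{-\lambda t},\qquad V_j:=\int_{j-1}^jX_s\,ds=bX_{j-1}+\sum xa(t),\qquad J_j:=\sum x .
$$

Let $\mathcal G(c,v)$ be the normal law with mean $c+\beta v$ and variance $v$. Given all jumps, the returns are independent and $R_j\sim\mathcal G(\mu+\gamma J_j,V_j)$. Convolution of these laws adds both arguments. Differentiating the density in $v$ gives

$$
\|\mathcal G(c,v+\delta)-\mathcal G(c,v)\|_{\rm TV}\le C\delta(1+1/v),\qquad\delta\ge0. \tag{2.1}
$$

For $\Re z\ge0$ let $\Phi(z)=\int(1-e^{-zx})\rho(dx)$ and $\Psi(z)=\Phi(z)/z=\int e^{-zx}k(x)\,dx$. Then $Ee^{-zX_0}=\exp(-\int_0^z\Psi)$. Define

$$
Q(u)=\Phi(bq(u)-\mathrm i\gamma u)-\Phi(-\mathrm i\gamma u),\qquad
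\psi_0(u)=\exp\Big(\mathrm i\mu u-\lambda\int_0^1\Phi\big(a(t)q(u)-\mathrm i\gamma u\big)dt\Big).
$$

We have $|Q/q|\le bm_1$, and $Q/q$ extends continuously to $u=0$ with value $bm_1$. Let $\mathcal F_j$ be generated by the jumps and returns up to time $j$. Put $\bar R_j=R_j-ER_j$ and

$$
H_j=\bar R_{j+2}^2-\bar R_{j+1}\bar R_{j+3}.
$$

This statistic will serve as a proxy for $X_j$.

**Lemma 2.1.** *There is a number $c_H$, bounded on the parameter set, such that*

$$
\begin{aligned}
E(e^{\mathrm iuR_1}\mid\mathcal F_0)&=\psi_0(u)e^{-bq(u)X_0},\\
E(e^{\mathrm iuR_1}H_1\mid\mathcal F_0)&=b\theta\,\psi_0(u)e^{-bq(u)X_0}\big(c_H+\theta X_0+\lambda Q(u)/q(u)\big).
\end{aligned}\tag{2.2}
$$

*Moreover, $\operatorname{cov}(\bar R_0^2,H_0)\ge c$ and*

$$
\theta=\frac{\operatorname{cov}(\bar R_0^2,H_1)}{\operatorname{cov}(\bar R_0^2,H_0)},\qquad
\beta=\theta\,\frac{\operatorname{cov}(\bar R_0^2,R_1)}{\operatorname{cov}(\bar R_0^2,H_0)},\qquad
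ER_0=\mu+(\beta+\lambda\gamma)m_1. \tag{2.3}
$$

**Proof.** By the exponential formula, for $z\ge0$,

$$
E(e^{\mathrm iuR_1-zX_1}\mid\mathcal F_0)=\exp\Big(\mathrm i\mu u-(bq+\theta z)X_0-\lambda\int_0^1\Phi\big(a(t)q+ze^{-\lambda t}-\mathrm i\gamma u\big)dt\Big).
$$

Taking $z=0$ gives the first identity. Since $a'(t)=e^{-\lambda t}$, differentiation at $z=0$ gives

$$
E(X_1e^{\mathrm iuR_1}\mid\mathcal F_0)=\psi_0e^{-bqX_0}(\theta X_0+\lambda Q/q).
$$

For $l\ge1$ write $\bar R_l=\beta b\theta^{l-1}(X_0-m_1)+\eta_l+\sqrt{V_l}\,\varepsilon_l$. Here $\eta_l$ is a centred function of the jumps after time 0, and the $\varepsilon_l$ are independent standard normal variables. The terms in $(X_0-m_1)^2$ cancel in $H_0$. Hence $E(H_0\mid\mathcal F_0)=b\theta(X_0+c_H)$ for a bounded constant $c_H$, and (2.2) follows.

Let $c_0=\operatorname{cov}(\bar R_0^2,X_0)$. The covariances of $\bar R_0^2$ with $H_0$, $H_1$ and $R_1$ are $b\theta c_0$, $b\theta^2c_0$ and $\beta bc_0$. With $D=\gamma J_0+\beta V_0$, we have $c_0=\operatorname{cum}(D,D,X_0)+\operatorname{cov}(V_0,X_0)$. The cumulant is the integral of the product of the three Poisson integrands, so it is non-negative. Thus $c_0\ge b\theta m_2/2$. The formula for $ER_0$ is immediate. □

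Taking expectations in (2.2), we obtain

$$
M(u):=\frac{E\,e^{\mathrm iuR_1}H_1}{b\theta\,Ee^{\mathrm iuR_1}}=c_H+\theta\Psi(bq(u))+\lambda\frac{Q(u)}{q(u)}. \tag{2.4}
$$

We shall also use the elementary inequality

$$
\sup_{|u|\le U}|D(u)|^2\le C\int_{-U}^U\big(|D|^2+|D'|^2\big),\qquad U\ge1. \tag{2.5}
$$

**Lemma 2.2.** *Let $L,U\ge1$ and $F_j(u)=e^{\mathrm iuR_j}R_{j+l_1}\cdots R_{j+l_r}$, where $0\le r\le4$ and $|l_i|\le L$. Then*

$$
E\sup_{|u|\le U}\Big|\frac1n\sum_{j=1}^nF_j(u)-EF_0(u)\Big|^2\le\frac{C(LU)^C}{n}.
$$

The proof is in the appendix.

## 3. Definition of the estimator

In this section and the next, $k\in K(\alpha,0)$ with $\alpha\le\bar\alpha$, and $\xi$ lies in a compact set $\Xi\subset\{\gamma\ne0,\ \lambda>0\}$. Only $\bar\alpha$ and $\Xi$ are known.

### 3.1. An inversion formula

The function $Q$ is the Fourier transform of the signed measure

$$
G=\int\big(\delta_{\gamma s}-\mathcal G(\gamma s,bs)\big)\rho(ds),
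$$

whose total variation is at most $2\alpha$. Put $\zeta=\beta+\gamma/b$. For every $s$, the density of $\mathcal G(\gamma s,bs)$ is $e^{\zeta y}$ times an even function of $y$.

Fix $u_0$ such that $bu_0^2/2>2|\zeta\gamma|$ on $\Xi$, and let $z_0=bq(u_0)$. For $x>0$ define a function $\phi_x$ on $\mathbb R$ by

$$
\phi_x(\gamma s)=\Re e^{-z_0s}-\mathbf 1\{s\le x\},\qquad \phi_x(-\gamma s)=-e^{2\zeta\gamma s}\phi_x(\gamma s),\qquad s\ge0 .
$$

This function decays exponentially, and $e^{\zeta y}\phi_x(y)$ is odd. It therefore integrates to zero against each $\mathcal G(\gamma s,bs)$, so that

$$
k(x)=\int\phi_x\,dG+\Re\Phi(z_0). \tag{3.1}
$$

Write $\|D\|_*^2=\int|D(u)|^2\langle u\rangle^{-2}du$. The next lemma is proved in the appendix.

**Lemma 3.1.** *Let $D$ be continuously differentiable with compact support. Uniformly for $\xi,\xi'$ in a neighbourhood of $\Xi$, and for $y,h\in\mathbb R$,*

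(i) $\int_I|\int\phi_xD^\vee|\,dx\le C\|D\|_*$;

(ii) $\int_I|\int\phi_xD^\vee|\,dx\le C\big(\|D'\|_*+\|D-D(-\,\cdot)\|_*\big)$;

(iii) $\int_I|\phi_x^{\xi'}(y+h)-\phi_x^{\xi}(y)|\,dx\le C(|h|+|\xi'-\xi|)$.

### 3.2. The estimator

*Step 1.* Let $\hat H_j$ be $H_j$ with $ER_0$ replaced by the sample mean. Define $\hat\theta$ and $\hat\beta$ by using sample moments in (2.3). These determine $\hat\lambda$, $\hat b$, $\hat q$ and $\hat z_0$. By Lemmas 2.1 and 2.2, the errors of $\hat\theta$, $\hat\beta$ and the sample mean are $O_P(n^{-1/2})$.

*Step 2.* Fix an integer $d\ge2\bar\alpha+10$. We select the times that end a quiet stretch:

$$
w_j(U)=\mathbf 1\big\{|R_i-R_{j-d}|\le1/U\text{ for }j-d<i\le j\big\},\qquad S(U)=\sum_{d<j\le n-4}w_j(U).
$$

Let $\hat U$ be the largest $U\in\{1,2,4,\dots\}$ with $S(U)\ge U^5$. Write $\mathbb A$ for the average over the indices $j$ selected at $U=\hat U$.

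*Step 3.* Put

$$
\hat M(u)=\frac{\mathbb A[e^{\mathrm iuR_{j+1}}\hat H_{j+1}]}{\hat b\hat\theta\,\mathbb A[e^{\mathrm iuR_{j+1}}]},
$$

and let $\hat M_{\rm all}$ be the same ratio formed from all indices. Define

$$
\hat Q(u)=\frac{\hat q(u)}{\hat\lambda}\big(\hat M(u)-\hat M(\hat U)\big),\qquad
\hat\Phi_0=\frac{\hat z_0}{\hat\theta}\big(\hat M_{\rm all}(u_0)-\hat M(u_0)\big),
$$

$$
\hat m_1=\frac{\hat M(0)-\hat M(\hat U)}{\hat\lambda\hat b},\qquad\hat\mu=\mathbb A[R_{j-d}].
$$

Obtain $\hat\gamma$ by inserting these estimates and the sample mean in the last equation of (2.3). With $\hat\phi_x$ computed from $\hat\xi$, set

$$
\hat k_n(x)=\Re\Big(\int\hat\phi_x\,(\chi_{\hat U}\hat Q)^\vee+\hat\Phi_0\Big). \tag{3.2}
$$

If any of these quantities is undefined, set $\hat k_n=0$.

## 4. Rate of convergence

**Theorem 4.1.** *For every $\alpha\in(0,\bar\alpha]$ and every compact interval $I\subset[0,\infty)$, the estimator (3.2) satisfies*

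$$
\|\hat k_n-k\|_I=O_P\big(n^{-1/(2\alpha+5)}\big),
$$

*uniformly over $k\in K(\alpha,0)$ and $\xi\in\Xi$.*

We first show that enough times are selected and that the volatility is small at those times. Let $\pi_U=P(X_0\le U^{-2})$.

**Lemma 4.2.** *Let $U\ge1$.*

(i) *We have $\pi_{U/t}\le t^{2\alpha}\pi_U$ for $t\ge1$, and $\pi_U\ge cU^{-2\alpha}$.*

(ii) *We have $Ew_0(U)\le C\pi_U$ and $E\big[w_0(U)(X_0^{1/2}+X_0^4+|R_{-d}-\mu|)\big]\le C\pi_U/U$.*

(iii) *If $U^2\le n$ and $n\pi_U/\log n\to\infty$, then $P(S(U)\ge cn\pi_U)\to1$.*

**Proof.** (i) Let $e^{\lambda s}=t^2$. If $X_{-s}\le t^2U^{-2}$ and there is no jump in $(-s,0]$, then $X_0\le U^{-2}$. The two events are independent, and the second has probability at least $t^{-2\alpha}$. The lower bound follows from this and $P(X_0\le2m_1)\ge1/2$.

(ii) Let $P_*=\min\{1,(U^2X_{-d})^{-1/2}\}$. Since $(d-1)/2>\alpha+4$, part (i) and a dyadic decomposition give

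$$
E\big[(U^2X_{-d})^sP_*^{d-1}\big]\le C\pi_U,\qquad0\le s\le4. \tag{4.1}
$$

Given the jumps and $R_{-d}$, the probability that $w_0=1$ is at most

$$
\prod_{-d<i\le0}\min\{1,(U^2V_i)^{-1/2}\}.
$$

Each factor is at most $CP_*$, because $V_i\ge b\theta^dX_{-d}$. This bounds $Ew_0$. Since $V_{-d}$ and $J_{-d}$ are at most $X_{-d}/\theta$, it also gives

$$
E[w_0|R_{-d}-\mu|]\le CE\big[P_*^d(X_{-d}^{1/2}+X_{-d})\big]\le C\pi_U/U.
$$

Let $N_*$ be the number of jumps in $(-d,0]$. With sums over these jumps, $X_0^s\le(N_*+1)^s(X_{-d}^s+\sum x^s)$. If a period contains a jump with mark $(t,x)$, its factor in the product above is also at most $(U^2xa(t))^{-1/2}$. These jumps are independent of $X_{-d}$. Hence, for $s\in\{1/2,4\}$,

$$
E[w_0X_0^s]\le CE[P_*^dX_{-d}^s]+\frac CU\,E[P_*^{d-1}]\;E\Big[(N_*+1)^s\sum x^{s-1/2}a(t)^{-1/2}\Big].
$$

The last expectation is bounded, because $\rho$ has bounded mass and moments and $\int_0^1a^{-1/2}<\infty$. Now apply (4.1).

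(iii) Suppose that $X_{j-d-1}\le2U^{-2}$ and that no jump occurs in the next $d+1$ periods. Then all $d+1$ returns lie within $1/(2U)$ of $\mu$ with conditional probability at least $c$.

Let $L=\lceil2\lambda^{-1}\log n\rceil$. The variable $X_i-\theta^LX_{i-L}$ is independent of $\mathcal F_{i-L}$ and stochastically smaller than $X_0$. Also $\theta^Ln\le U^{-2}$. With $L'=L+d+1$, it follows that

$$
E(w_j\mid\mathcal F_{j-L'})\ge c\pi_U\mathbf 1\{X_{j-L'}\le n\}.
$$

All these indicators equal one outside an event of probability $O(1/n)$. The differences $w_j-E(w_j\mid\mathcal F_{j-L'})$ are uncorrelated at lags of $L'$ or more. Their sum therefore has variance at most $CnL'\pi_U$, and Chebyshev's inequality finishes the proof. □

**Proof of Theorem 4.1.** *The cut-off.* Let $U_*$ be the largest power of two with $n\pi_{U_*}\ge U_*^5$. By Lemma 4.2(i),

$$
n\pi_{U_*}\le CU_*^5,\qquad cn^{1/(2\alpha+5)}\le U_*\le n^{1/5}.
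$$

The function $S$ is decreasing. So $\hat U\ge2^iU_*$, with $i\ge0$, implies $S(U_*)\ge2^{5i}U_*^5$, an event of probability at most $C2^{-5i}$. By Lemma 4.2(iii), $\hat U\ge cU_*$ with probability tending to one. Thus $\log_2(\hat U/U_*)$ is uniformly tight.

It therefore suffices to fix $i\in\mathbb Z$, put $U=2^iU_*$, and prove the bound $O_P(1/U)$ on the event $\{\hat U=U\}$. On this event $S:=S(U)\ge U^5\ge cn\pi_U$. Markov's inequality and Lemma 4.2(ii) give

$$
\mathbb A[X_j^{1/2}+X_j^4]=O_P(1/U),\qquad\hat\mu-\mu=O_P(1/U). \tag{4.2}
$$

*The remaining volatility.* In this part all bounds are uniform over $|u|\le U$. Let $\ell_r(u)=\mathbb A[X_j^re^{-bq(u)X_j}]$. By (4.2),

$$
\mathbb A\big[X_j^re^{-bu^2X_j/2}\big]\le C\langle u\rangle^{1-2r}\mathbb A[X_j^{1/2}+X_j^4]=O_P\big(\langle u\rangle^{1-2r}/U\big),\qquad r=1,2. \tag{4.3}
$$

We also have $|e^{-bq(u)x}-e^{-bu^2x/2}|\le C|u|xe^{-bu^2x/2}$. So $\ell_0$ is within $O_P(1/U)$ of $\mathbb A[e^{-bu^2X_j/2}]$. By (4.2), the median of the selected $X_j$ is $O_P(U^{-2})$. Hence $1/\ell_0=O_P(1)$.

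The same inequalities, together with $\ell_r'=-bq'\ell_{r+1}$, show that $q\ell_1=O_P(1)$. They also show that the derivatives and imaginary parts of $\ell_0$ and $q\ell_1$ are $O_P(1/U)$.

Define

$$
\tilde M=c_H+\theta\ell_1/\ell_0+\lambda Q/q,\qquad\delta=\tilde M(U)-c_H.
$$

Then $\tilde M=O_P(1)$. By (4.3) and $|Q|\le2\alpha$, we have $\delta=O_P(U^{-2})$. Furthermore,

$$
\frac q\lambda\big(\tilde M-\tilde M(U)\big)=Q+D_0,\qquad D_0=\frac1\lambda\Big(\theta\frac{q\ell_1}{\ell_0}-\delta q\Big).
$$

Replacing $u$ by $-u$ conjugates $q$ and $\ell_r$. Hence $D_0=O_P(1)$, while $D_0'$ and $D_0-D_0(-\,\cdot)$ are $O_P(1/U)$. Since $\|1\|_*<\infty$,

$$
\|(\chi_UD_0)'\|_*+\|\chi_U(D_0-D_0(-\,\cdot))\|_*=O_P(1/U). \tag{4.4}
$$

*The sampling error.* Put

$$
e_0(u)=\mathbb A[e^{\mathrm iuR_{j+1}}]-\psi_0\ell_0,\qquad e_1(u)=\mathbb A[e^{\mathrm iuR_{j+1}}H_{j+1}]-b\theta\psi_0\ell_0\tilde M .
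$$

By (2.2), each of $Se_0$, $Se_0'$ and $Se_1$ is a sum whose $j$th term is $\mathcal F_{j+4}$-measurable and has mean zero given $\mathcal F_j$. Its second moment is therefore at most $CnE[w_0(1+X_0^4)]\le CU^5$. On our event, $e_0(u)$, $e_0'(u)$ and $e_1(u)$ thus have second moments at most $CU^{-5}$.

By (2.5), $\sup_{|u|\le U}|e_0|=O_P(U^{-2})$. Since $|\psi_0|\ge e^{-2\lambda\alpha}$, we get, uniformly over $|u|\le U$,

$$
|\hat M(u)-\tilde M(u)|\le O_P(1)\big(|e_0(u)|+|e_1(u)|+n^{-1/2}\big). \tag{4.5}
$$

The last term accounts for Step 1 of the construction, and $n^{-1/2}\le CU^{-5/2}$. Consequently,

$$
\|\chi_U(\hat Q-Q-D_0)\|_*^2=O_P\Big(U^{-5}\int_{-U}^U\langle u\rangle^2du\Big)=O_P(U^{-2}). \tag{4.6}
$$

*Conclusion.* By (2.4) and (4.3),

$$
\tilde M(0)-\tilde M(U)=\lambda bm_1+O_P(1/U),\qquad M(u_0)-\tilde M(u_0)=\theta\Psi(z_0)+O_P(1/U).
$$

Since $|Ee^{\mathrm iu_0R_1}|\ge c$, Lemma 2.2 gives $\hat M_{\rm all}(u_0)-M(u_0)=O_P(n^{-1/2})$. With (4.2) and (4.5), this shows that $\hat m_1-m_1$, $\hat\Phi_0-\Phi(z_0)$ and $\hat\xi-\xi$ are all $O_P(1/U)$.

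By (3.1), $\hat k_n(x)-k(x)$ is the real part of

$$
\int\hat\phi_x\big(\chi_U(\hat Q-Q-D_0)\big)^\vee+\int\hat\phi_x(\chi_UD_0)^\vee+\int(\hat\phi_x*\chi_U^\vee-\phi_x)\,dG+\hat\Phi_0-\Phi(z_0).
$$

The first term is $O_P(1/U)$ in $L^1(I)$ by Lemma 3.1(i) and (4.6). The same bound for the second follows from Lemma 3.1(ii) and (4.4). For the third, use Lemma 3.1(iii) and $\int|h\chi_U^\vee(h)|\,dh=C/U$. □

## 5. A lower bound

**Theorem 5.1.** *Fix $\xi$, $\alpha$ and $I$. If $A$ is sufficiently large, then $n^{-1/(2\alpha+5)}$ is a lower bound over $K(\alpha,0)$, even when $\xi$ is known. For $\gamma\ne0$ it is therefore the minimax rate.*

In the proofs of lower bounds we take $I=[1,2]$. In general, 1 and 2 are replaced by the endpoints of a subinterval of $I$ that excludes zero, and only constants change.

Let $\rho_0$ be uniform on $[\theta,2/\theta]$ with mass $\alpha$. Fix an integer $m\ge2\alpha+4$ and a non-zero $f\in C_c^\infty(0,1)$. For an integer $U$ and $\omega\in\{0,1\}^U$ put

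$$
h_i(x)=\varepsilon f^{(m)}\big(U(x-1)-i\big),\qquad\rho_\omega(dx)=\rho_0(dx)+\sum_{i=0}^{U-1}\omega_ih_i(x)\,dx .
$$

We take $\varepsilon\le1$ so small that $\rho_\omega\ge\rho_0/2$. Every $\rho_\omega$ has mass $\alpha$, and its canonical function $k_\omega$ lies in $K(\alpha,0)$ if $A$ is large. Put $y_0=\theta^2/2$.

We begin with the information carried by a single jump.

**Lemma 5.2.** *Let $s_0,\dots,s_{2n}\in(0,1]$. Draw $(t,x)$ from $dt\,\rho_\omega(dx)/\alpha$, $0\le t<1$, and put $y=xe^{-\lambda t}$. Given $(t,x)$, draw independently*

$$
W_0\sim\mathcal G\big(\gamma x,\ xa(t)+s_0\big),\qquad W_l\sim\mathcal G\big(0,\ b(y-y_0)\theta^{l-1}+s_l\big),\quad1\le l\le2n .
$$

*If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between the two laws of $W$ is at most*

$$
C\varepsilon\,\tau^{2m+2}\Big(U^{-5}\min\{1,(U^2s_0)^{3/2-m}\}+U^{-m-1}\Big),\qquad\tau=1+\sum_{l=1}^{2n}\frac{\theta^l}{\theta^l+s_l}.
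$$

**Proof.** Let $g_y(w)$ be the conditional density of $(W_1,\dots,W_{2n})$. For $y\in[\theta,2]$, the variance $v$ of $W_l$ is of order $\theta^l+s_l$. Each of the first $m+1$ derivatives in $y$ of its log-density is bounded by

$$
C\,\frac{\theta^l}{\theta^l+s_l}\Big(1+\frac{W_l^2}{v}\Big).
$$

The moments of $W_l^2/v$ are bounded. By Minkowski's inequality, the same derivatives of $\log g_y$ have $L^p(g_y)$-norm at most $C_p\tau$. Hence $\int(\partial_y^rg_y)^2/g_y\le C\tau^{2r}$ for $r\le m+1$.

Put

$$
\bar g(w)=\int_\theta^2g_y(w)\,dy,\qquad\Gamma(w)=\max_{r\le m}\ \sup_{\theta\le y\le2}|\partial_y^rg_y(w)|.
$$

We have $\Gamma\le C\sum_{r\le m+1}\int_\theta^2|\partial_y^rg_y|\,dy$. The Cauchy–Schwarz inequality therefore gives

$$
\int\Gamma^2/\bar g+\int\Gamma\le C\tau^{2m+2}. \tag{5.1}
$$

Let $n_{t,x}$ be the conditional density of $W_0$, and $p_\omega$ the density of $W$. For some $i$, and up to sign, $p_\omega-p_{\omega'}$ equals

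$$
\Delta(z,w)=\frac1\alpha\int_0^1\!\!\int_1^2h_i(x)\,n_{t,x}(z)\,g_{xe^{-\lambda t}}(w)\,dx\,dt .
$$

The $m$-fold primitive of $h_i$ has compact support and $L^1$-norm $C\varepsilon U^{-m-1}$. The means and variances of the $n_{t,x}$ are bounded. So there is a constant $C_0$ such that $|\partial_x^rn_{t,x}(z)|\le Ce^{-cz^2}$ for $|z|>C_0$ and $r\le m$. Integrating by parts $m$ times yields

$$
\int_{|z|>C_0}|\Delta(z,w)|\,dz\le C\varepsilon U^{-m-1}\Gamma(w). \tag{5.2}
$$

The Fourier transform of $\Delta(\cdot,w)$ is

$$
\frac{e^{-s_0q(u)}}{\alpha}\int_0^1\!\!\int_1^2h_i(x)\,e^{x(\mathrm i\gamma u-a(t)q(u))}g_{xe^{-\lambda t}}(w)\,dx\,dt .
$$

For $r\le m$, the $r$th derivative in $x$ of the factor multiplying $h_i$ is bounded by $C\Gamma(w)\langle u\rangle^re^{-a(t)u^2/4}$. Also $\int_0^1e^{-a(t)u^2/4}dt\le C\langle u\rangle^{-2}$. Integrating by parts either $m$ times or not at all, we bound the transform by

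$$
C\varepsilon\,\Gamma(w)\,U^{-1}\min\{1,\langle u\rangle/U\}^m\langle u\rangle^{-2}e^{-s_0u^2/2}.
$$

By Plancherel's theorem,

$$
\int\Delta(z,w)^2dz\le C\varepsilon^2\Gamma(w)^2U^{-5}\min\{1,(U^2s_0)^{3/2-m}\}. \tag{5.3}
$$

For $t\ge1/2$ and $|z|\le C_0$ we have $n_{t,x}(z)\ge c$. As $x$ ranges over $[\theta,2/\theta]$, the values $xe^{-\lambda t}$ cover $[\theta,2]$. Hence $p_\omega(z,w)\ge c\bar g(w)$ for $|z|\le C_0$.

The squared Hellinger distance is at most $\iint_{|z|\le C_0}\Delta^2/p_\omega+\iint_{|z|>C_0}|\Delta|$. Now combine (5.1)–(5.3). □

**Proof of Theorem 5.1.** Let $N_j$ be the number of jumps in period $j$. For every $\omega$, these are independent Poisson variables with mean $\lambda\alpha$. We reveal all of them to the statistician. Given the counts, the marks are independent with law $dt\,\rho_\omega(dx)/\alpha$.

Every jump has $y=xe^{-\lambda t}\ge2y_0$, and

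$$
V_j=v_j+\sum_{\text{period }j}xa(t)+\sum_{l\ge1}\ \sum_{\text{period }j-l}b(y-y_0)\theta^{l-1},\qquad v_j=by_0\sum_{l\ge1}\theta^{l-1}N_{j-l}.
$$

The term $v_j$ is known from the counts.

First remove the periods $j-l\le-n$ from the double sum. For $1\le j\le n$, this changes $V_j$ by at most $\theta^{j-1+n}X_{-n}$, whereas $v_j\ge\theta^{j-1}v_1$. By (2.1), the law of the returns changes in total variation by at most

$$
E\min\{1,Cn\theta^nX_{-n}(1+1/v_1)\}.
$$

This tends to zero uniformly in $\omega$.

Next we divide the known variance among the jumps. To each jump in a period $j\in(-n,n]$ attach a vector $W$ as in Lemma 5.2, with

$$
s_l=s_{j,l}=\min\big\{1,(1-\theta^{1/2})\theta^{l/2}v_{j+l}/N_j\big\}.
$$

Given the counts, these vectors are independent. The total variance $\sum_jN_js_{j,i-j}$ assigned to period $i$ is at most $v_i$. Call the remainder $v_i'$.

For $1\le i\le n$, add together $\mu$, an independent $\mathcal G(0,v_i')$ variable, and the coordinates $W_{i-j}$ of all jumps in periods $j\in(-n,i]$. These sums have exactly the joint law of the modified returns. The operation does not depend on $\omega$. Hence the squared Hellinger distance between neighbouring laws of the modified returns is at most the expected sum, over all jumps, of the bound in Lemma 5.2.

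To evaluate this expectation, let $E_{j,l}$ be the event that the $\lfloor l/4\rfloor$ periods preceding period $j+l$ contain no jump. Off this event, $v_{j+l}\ge c\theta^{l/4}$. So, for a jump in period $j$,

$$
\tau\le CN_j+\sum_{l\ge1}\mathbf 1_{E_{j,l}}.
$$

Since $P(E_{j,l})$ decreases geometrically, the sum has moments of all orders. The sum, $N_j$ and $v_j$ are independent, as they depend on disjoint sets of periods.

If $v_j<by_0\theta^{L-1}$, then the $L$ periods before $j$ contain no jump. Therefore $P(v_j\le s)\le Cs^\alpha$. Since $m-3/2>\alpha$, it follows that

$$
E\min\{1,(U^2v_j)^{3/2-m}\}\le CU^{-2\alpha}.
$$

Finally,

$$
\min\{1,(U^2s_{j,0})^{3/2-m}\}\le U^{3-2m}+CN_j^m\min\{1,(U^2v_j)^{3/2-m}\}.
$$

The expected sum is thus at most $C\varepsilon nU^{-2\alpha-5}$.

Take $U=\lceil n^{1/(2\alpha+5)}\rceil$ and $\varepsilon$ small. For large $n$, neighbouring laws of the returns are then within total variation distance $1/2$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator of $\omega$ has expected Hamming error at least $U/4$ for some $\omega$. Its error is then at least $U/8$ with probability at least $1/8$.

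Since $\|k_\omega-k_{\omega'}\|_I=c\varepsilon U^{-2}|\omega-\omega'|_1$, the theorem follows by applying this to the $\omega$ for which $k_\omega$ is closest to $\hat k_n$. □

## 6. Logarithmic rates

The polynomial rate is lost if either the leverage vanishes or $\kappa>0$.

**Theorem 6.1.** *Let $\xi$ be known, let $I\subset(0,\infty)$, and let $A$ be sufficiently large. The minimax rate over $K(\alpha,\kappa)$ is*

(i) *$(\log n)^{-1}$ if $\gamma=0$ and $0\le\kappa<1$, or if $\gamma\ne0$ and $1/2\le\kappa<1$;*

(ii) *$(\log n)^{-1/(2\kappa)}$ if $\gamma\ne0$ and $0<\kappa<1/2$.*

### 6.1. Proof of the lower bounds

Define $h$ on $[1,2]$ by $h((3+\cos t)/2)=\operatorname{sgn}\sin((m+1)t)$, $0\le t\le\pi$. The right-hand side has no frequencies below $m+1$, so $h$ is orthogonal to all polynomials of degree less than $m$.

Let $\rho_*$ have canonical function $(\alpha/2)x^{-\kappa}\mathbf 1\{x<1\}$. For $0\le s\le1$ put

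$$
\rho_s(dx)=\rho_*(dx)+\tfrac\alpha4\big(1+sh(x)\big)\mathbf 1_{[1,2]}(x)\,dx.
$$

The canonical functions $k_s$ lie in $K(\alpha,\kappa)$. Since $h=\pm1$ on $m+1$ intervals, $\|k_1-k_0\|_I\ge c/m$. It suffices to find $m$, of the order of the reciprocal rate, for which the total variation distance between the laws at $s=0$ and $s=1$ tends to zero.

Let $X^*$ be the volatility generated by the jumps from $\rho_*$. For large $z$, $\log Ee^{-zX_0^*}$ is at most $-cz^\kappa$ if $\kappa>0$, and at most $-c\log z$ if $\kappa=0$. By Chernoff's bound, with probability tending to one, $bX_j^*\ge v_n$ for all $0\le j<n$, where

$$
v_n=c(\log n)^{1-1/\kappa}\quad(\kappa>0),\qquad v_n=n^{-C}\quad(\kappa=0).
$$

Condition on such a realization of these jumps. By (2.1), the other jumps before time $-n$ can be deleted at a total variation cost $O(n\theta^n/v_n)$. The other jumps in $(-n,n]$ form a finite Poisson process.

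Let $0\le T\le1$ be a function of the returns. Write $T_t(x)$ for its conditional expectation given the jumps, after an extra jump of size $x$ is inserted at time $t$. Differentiating the Poisson series, and using $\int h=0$, gives

$$
\frac d{ds}E_sT=\frac{\lambda\alpha}4\int_{-n}^nE_s\int_1^2h(x)T_t(x)\,dx\,dt. \tag{6.1}
$$

Suppose that $t$ lies in period $j_0$. The extra jump adds $\gamma x$ to $R_{j_0}$ and $xa_j$ to $V_j$, where $a_j=0$ for $j<j_0$ and $a_j\le C\theta^{j-j_0}$ otherwise. Thus $T_t$ extends analytically to $\Re x>0$.

A normal density with complex mean $c$ and complex variance $v$, $\Re v>0$, has $L^1$-norm

$$
(|v|/\Re v)^{1/2}\exp\big((\Im c)^2/(2\Re v)\big),
$$

as one sees by completing the square. For $x$ within distance $\eta\le1/2$ of $[1,2]$, this gives

$$
\log|T_t(x)|\le C\sum_j\big(\min\{1,a_j/v_n\}^2+a_j\big)+\frac{\eta^2\gamma^2}{v_n}\le C\log n+\frac{\eta^2\gamma^2}{v_n}.
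$$

We now use Bernstein's theorem (DeVore and Lorentz 1993, Chapter 7). A function analytic and bounded by 1 on this neighbourhood is uniformly within $C\eta^{-1}e^{-c\eta m}$, on $[1,2]$, of a polynomial of degree less than $m$. So (6.1) is bounded in absolute value by

$$
n^C\eta^{-1}\exp\big(\eta^2\gamma^2/v_n-c\eta m\big).
$$

In case (i) take $\eta=1/2$, and in case (ii) take $\eta=(\log n)^{1-1/(2\kappa)}$. In both cases $\eta^2\gamma^2/v_n\le C\log n$. The bound then tends to zero for $m=\lceil C'\eta^{-1}\log n\rceil$ with $C'$ large. □

### 6.2. Proof of the upper bounds

We need a weighted form of Jackson's theorem, which is proved in the appendix.

**Lemma 6.2.** *Let $r\ge1$ and $\delta=1/(2A(r+1))$. Suppose that $g$ vanishes on $(-\infty,0]$, that $g^{(r-1)}$ is locally Lipschitz on $\mathbb R$, and that $|g^{(i)}(x)|\le C(1+|x|)^C$ for $i\le r$. For every $m\ge1$ there is a polynomial $P$ of degree at most $m$, whose absolute coefficients sum to at most $C^m$, such that*

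$$
|g(x)-P(e^{-\delta x})|\le Cm^{-r}e^{x/(2A)},\qquad x\ge0 .
$$

*The estimator.* Since $k(x)\le A/x$, we have $K(\alpha,0)\subset K(\sqrt{\alpha A},1/2)$. We may therefore assume $\kappa>0$. Then $|\Phi(z)|\le C|z|^\kappa$, so $\psi(u)=Ee^{\mathrm iuR_1}$ satisfies $|\psi(u)|\ge\exp(-C\langle u\rangle^{2\kappa})$. Put $U=\varepsilon(\log n)^{1/(2\kappa)}$, with $\varepsilon$ so small that $|\psi|\ge cn^{-1/10}$ on $[-U,U]$.

If $\gamma=0$, put $\Lambda=\Psi-m_1$. By (2.4) and $\theta+\lambda b=1$, we have $\Lambda(bq(u))=M(u)-M(0)$.

If $\gamma\ne0$, put

$$
\Lambda(z)=\lambda\int_0^\infty(\gamma+\beta a(t))\big(\Phi'(ze^{-\lambda t})-m_1\big)dt .
$$

A jump of size $x$ at time $-t\in(-L,0]$ adds $x(\gamma+\beta a(t))$ to the conditional mean of $R_{1-L}+\dots+R_0$. An earlier jump adds $O(x)$. The exponential formula and (2.2) therefore give

$$
\frac{E[(\bar R_{1-L}+\dots+\bar R_0)e^{\mathrm iuR_1}]}{\psi(u)}=\Lambda(bq(u))+O(\langle u\rangle^2\theta^L).
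$$

Take $L=\lceil\lambda^{-1}\log n\rceil$. By Lemma 2.2, ratios of sample means estimate both $M(u)-M(0)$ and $\Lambda(bq(u))$ with error $o_P(n^{-1/4})$, uniformly on $[-U,U]$.

Let $\tilde k_n$ be an element of $K(\alpha,\kappa)$ for which these two functions are within $n^{-1/4}$ of their estimates. For measurability, take the first such element of a countable set that is dense for locally uniform convergence of the two functions. If there is none, put $\tilde k_n=0$.

Write $\Delta$ for the difference between a quantity computed from $\tilde k_n$ and the same quantity computed from $k$. With probability tending to one,

$$
|\Delta(M(u)-M(0))|+|\Delta\Lambda(bq(u))|\le4n^{-1/4},\qquad|u|\le U. \tag{6.2}
$$

The rest of the proof is deterministic.

*Laplace transforms.* The function $\Lambda$ is analytic on $\Re z>0$ and continuous up to the boundary, and $|\Lambda(z)|\le C|z|$. Since $U^2/\log n\to\infty$, (6.2) shows that $|e^{-z}\Delta\Lambda(z)|\le Cn^{-1/4}$ on the whole curve $bq(\mathbb R)$.

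This curve is the half-line $[0,\infty)$ if $\beta=0$, and otherwise a parabola around it. By the maximum principle, the bound holds on $[0,\infty)$ in either case. As $\Lambda''$ is bounded there, a difference quotient with step $n^{-1/8}$ gives $|\Delta\Lambda'(z)|\le Ce^zn^{-1/8}$.

Let $\sigma(dx)=x\rho(dx)+\nu k(x)\,dx$, where $\nu=\beta/(\lambda\gamma)$ if $\gamma\ne0$ and $\nu=0$ otherwise. Then

$$
\int(e^{-zx}-1)\sigma(dx)=\Phi'(z)-m_1+\nu(\Psi(z)-m_1).
$$

If $\gamma=0$, this equals $(z\Lambda)'(z)$. If $\gamma\ne0$, it equals $z\Lambda'(z)/\gamma$, as one sees by substituting $s=ze^{-\lambda t}$ in the definition of $\Lambda$. Hence

$$
\Big|\int(e^{-zx}-1)\,\Delta\sigma(dx)\Big|\le Ce^{2z}n^{-1/8},\qquad z\ge0. \tag{6.3}
$$

*Smooth functionals.* Suppose that $f^{(r-1)}$ is locally Lipschitz and that $|f^{(i)}(x)|\le Ce^{-c/x}$ for $x>0$ and $i\le r$. We claim that

$$
\Big|\int f\,d\Delta\rho\Big|\le C(\log n)^{-r}. \tag{6.4}
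$$

Let $g$ be the derivative of $x^{-\nu}\int_0^xs^{\nu-1}f(s)\,ds$. Then $xg(x)+\nu\int_0^xg=f(x)$, so $\int f\,d\rho=\int g\,d\sigma$. Extended by zero, $g$ satisfies the conditions of Lemma 6.2.

Replace $g$ by $P(e^{-\delta x})-P(1)$. We have $|P(1)|\le Cm^{-r}$ and $\int e^{x/(2A)}d|\sigma|\le C$. By (6.3), the left-hand side of (6.4) is at most $Cm^{-r}+C^mn^{-1/8}$. Taking $m$ to be a small multiple of $\log n$ proves the claim.

Now $\|\Delta k\|_I=\int f\,d\Delta\rho$ for $f(x)=\int_0^x\mathbf 1_I\operatorname{sgn}\Delta k$. This $f$ is bounded and Lipschitz, and vanishes near zero. So (6.4) with $r=1$ proves (i).

*Case (ii).* Subtract from this $f$ a bounded multiple of a fixed smooth function that is 0 to the left of $I$ and 1 to the right. By (6.4) with $r$ large, the resulting change is negligible. We may thus assume that $f$ is supported in $I$. Put $\phi(y)=f(y/\gamma)$, with $f=0$ on the negative half-line.

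For $W_x\sim\mathcal G(0,bx)$ define

$$
\mathcal L\phi(x)=\lambda\phi(\gamma x)-\lambda E\phi(\gamma x+W_x)+\frac\theta b\big(\phi(0)-E\phi(W_x)\big)+x\big(\tfrac12\phi''(0)+\beta\phi'(0)\big).
$$

By (2.4), $\int\mathcal L(e^{\mathrm iu\cdot})\,d\rho=q(u)(M(u)-M(0))$. For $\phi_U=\phi*\chi_U^\vee$, Fourier inversion and (6.2) give

$$
\Big|\int\mathcal L\phi_U\,d\Delta\rho\Big|\le CU^3n^{-1/4}.
$$

The function $e=\phi-\phi_U$ is bounded by $C/U$. So are $e'$ and $e''$ on a fixed neighbourhood of zero, because $\phi$ vanishes on a larger one. Hence $|e(y)-e(0)-e'(0)y|\le Cy^2/U$ for all $y$, and $|\mathcal Le(x)|\le C(x+x^2)/U$.

Finally, $\mathcal L\phi=\lambda f-f_1$, where

$$
f_1(x)=\lambda E\phi(\gamma x+W_x)+(\theta/b)E\phi(W_x).
$$

The support of $\phi$ is compact and excludes zero. Differentiating the normal densities in $x$ therefore shows that (6.4) applies to $f_1$ for every $r$. Altogether,

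$$
\|\tilde k_n-k\|_I\le CU^3n^{-1/4}+C/U+C_r(\log n)^{-r}.
$$

Taking $r\ge1/(2\kappa)$ completes the proof. □

## 7. Examples and remarks

**Example 7.1.** (i) A gamma marginal with shape $\alpha$ and rate $c$ has $k(x)=\alpha e^{-cx}$, which lies in $K(\alpha,0)$ for large $A$. With leverage, the error of (3.2) is $O_P(n^{-1/(2\alpha+5)})$. For an exponential marginal this is $O_P(n^{-1/7})$. The estimator makes no use of the parametric form.

(ii) An inverse Gaussian marginal has $k(x)$ proportional to $x^{-1/2}e^{-cx}$. It belongs to a class with $\kappa=1/2$, exactly the value from which leverage no longer improves the minimax rate. This statement concerns the worst case over the class, not the parametric family.

**Remark 7.1.** The constants in Theorem 4.1 are not uniform as $\gamma\to0$. Quiet stretches may also be rare in samples of moderate size, and we make no claim about finite-sample performance. We have not determined the faster rates that smoothness of $k$ may allow, nor treated unknown $\xi$ in Theorem 6.1.

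## Appendix

**Proof of Lemma 2.2.** Up to a factor $\mathrm i$, the derivative $F_j'$ has the same form as $F_j$, with $r\le5$. By (2.5), it suffices to bound the variance of the average for fixed $u$ and $r\le5$.

The conditional characteristic function of $(R_1,\dots,R_{2L+1})$ given $X_0=x$ equals its value at $x=0$ multiplied by $\exp(-bx\sum_l\theta^{l-1}q(u_l))$. Differentiating at most five times shows that $E(F_{L+1}(u)\mid\mathcal F_0)=\varphi(X_0)$, where $|\varphi'(x)|\le C\langle u\rangle^C(1+x)^C$.

Since $X_l-\theta^lX_0$ is independent of $\mathcal F_0$, we have for $l\ge0$

$$
|\operatorname{cov}(F_{-L},F_{L+1+l})|=\big|\operatorname{cov}\big(F_{-L},\varphi(X_l)-\varphi(X_l-\theta^lX_0)\big)\big|\le C\langle u\rangle^C\theta^l.
$$

The covariances at the remaining $O(L)$ lags are bounded. Summing gives the result. □

**Proof of Lemma 3.1.** For $x\in I$, $x>0$, the function $\phi_x$ has two jumps of bounded size, at $\pm\gamma x$. Elsewhere, including at zero, it is locally Lipschitz. Both $\phi_x$ and its almost-everywhere derivative are bounded by $Ce^{-c|y|}$.

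(i) Let $e=(D/(1-\mathrm iu))^\vee$. Then $D^\vee=e+e'$ and $\|e\|_2\le C\|D\|_*$. Integration by parts gives

$$
\Big|\int\phi_xD^\vee\Big|\le C\big(\|e\|_2+|e(\gamma x)|+|e(-\gamma x)|\big).
$$

Now integrate over $x\in I$.

(ii) The odd part of $\phi_x$ has the properties listed above, and its integral against $D^\vee$ depends only on $D-D(-\,\cdot)$.

At $y=\pm\gamma s$, the even part equals $\frac12(1-e^{2\zeta\gamma s})\phi_x(\gamma s)$. Write it as $y\tilde\phi_x(y)$. Since $\phi_x(0)=0$, the function $\tilde\phi_x$ is continuous at zero, and it too has the listed properties. Moreover $yD^\vee=-\mathrm i(D')^\vee$. Apply the argument of (i) to both parts.

(iii) Since $\phi_x$ is bounded, we may assume that $|h|+|\xi'-\xi|$ is small. Move linearly from $(y,\xi)$ to $(y+h,\xi')$. The set of $x\in I$ for which a jump of $\phi_x$ is crossed has measure at most $C(|h|+|\xi'-\xi|)$. For all other $x$, the derivatives in $y$ and $\xi$ are bounded along the path. □

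**Proof of Lemma 6.2.** The function $\varphi(t)=g(-\delta^{-1}\log|2\cos t|)$ is even and periodic. It satisfies $|\varphi^{(i)}(t)|\le C|\cos t|^{-i-1/2}$ for $i\le r$, and in particular it is locally integrable.

Hence $\varphi*\chi_m^\vee$ is a cosine polynomial of degree at most $m$ with bounded coefficients. It equals $P(2\cos t)$ for a polynomial $P$ whose absolute coefficients sum to at most $C^m$.

The kernel $\chi_m^\vee$ has integral one and vanishing higher moments. So $P(2\cos t)-\varphi(t)$ is the integral against $\chi_m^\vee(h)$ of $\varphi(t-h)$ minus its Taylor polynomial of degree $r-1$ at $t$. For $|h|\le|\cos t|/2$, use the bound on $\varphi^{(r)}$. For the other $h$, use $|\chi_m^\vee(h)|\le Cm^{-r}|h|^{-r-1}$. Together these give

$$
|P(2\cos t)-\varphi(t)|\le Cm^{-r}|\cos t|^{-r-1}.
$$

Setting $2\cos t=e^{-\delta x}$ proves the lemma. □
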